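# Learning Against a Wall: Degenerations and Traps of Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-channel Convolutional Neural Networks (CNNs) with a generic polynomial activation were recently shown to have no critically exposed subnetworks, which suggests that their training has no sparsity bias. We ask what happens at infinite weights, and find a bias that sparsifies the activation instead of the filters. First, we show that the closure of the neuromanifold is obtained by reducing some activations to their lowest or highest monomial, and we compute its degree. Second, we classify the *traps*: functions outside the neuromanifold that attract a whole valley of the loss. For almost every target, they are exactly the non-zero local minima of the reduced networks. In particular, a CNN of depth $L$ has at least $2^{L-1}$ spurious valleys. Third, for smooth activations such as GELU and data of small amplitude, we prove that gradient flow returns the same function as a linear CNN with limiting probability exactly $2^{1-L}$. The filter norms then follow power laws that depend only on the depth.

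## 1 Introduction

The functions computed by a neural architecture form its *neuromanifold*. For polynomial activations this is a semi-algebraic set, and neuroalgebraic geometry (Marchetti et al., 2025) relates its shape to the behavior of training.

Shahverdi, Marchetti and Kohn (2026) proposed a geometric notion of implicit bias. They call a set of weights *critically exposed* if it contains a critical point of the loss for an open set of targets. Subnetworks of fully-connected networks are exposed. For CNNs with a generic activation of large degree, they prove that no proper algebraic set is exposed, apart from weights computing the zero function.

This leaves out trajectories that approach no critical point. The omission is harmless for monomial CNNs, whose neuromanifolds are closed (Shahverdi et al., 2025). A generic activation, however, breaks the rescaling symmetry of the filters, so their scales become true parameters that can tend to zero or infinity. We therefore ask: *is a CNN biased towards functions that it cannot represent, and if so, towards which ones and how often?* Our results hold for all depths, filter sizes and strides.

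**Closure:** The closure of the neuromanifold is a union of $3^{L-1}$ neuromanifolds, in which each activation is kept, reduced to its linear term, or reduced to its leading term (Theorem 4.1). Its degree is given by a product formula (Theorem 4.2).

**Traps:** For almost every target, the optimum is attained at finite weights. Nevertheless, every non-zero local minimum of every reduced network attracts a whole valley of the original loss, and no other unrepresentable function does (Theorem 4.3). Small weight decay turns these traps into spurious local minima (Corollary 4.5).

**Collapse:** For data of small amplitude, the signs of the initial filters decide whether the nonlinearity helps. For exactly one of $2^{L-1}$ sign patterns, the network converges to the function that a linear CNN would have found. For all others it does strictly better (Theorem 4.6). This result does not require a polynomial activation.

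The smallest case shows the mechanism. Let $\sigma(x)=x+x^2$, and fit the target $x+x^2$ by $b\,\sigma(ax)$, with loss $(ab-1)^2+(a^2b-1)^2$. The functions $x+ax^2$ form a straight line leading to the target. They require $b=1/a$, so the point $a=0$ of this line is a wall that the weights cannot cross. A network arriving from the side $a<0$ is pushed against it and converges to the linear function $x$.

## 2 Related Work

**Geometry of convolutional networks.** Kohn et al. (2022, 2024) studied linear CNNs. Shahverdi et al. (2025) showed that monomial CNNs have closed neuromanifolds and computed their degree. For generic activations, Shahverdi et al. (2026) determined the dimension and the singularities, and Ribot et al. (2026) ruled out a bias towards subnetworks in function space. Grill et al. (2026) described the boundary for shallow monomial fully-connected networks, where weights diverge because the best approximation lies outside the neuromanifold. Our traps are of a different kind: they are not even local minima on the closure, so the Voronoi cells used in the last two works do not detect them.

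**Spurious valleys and minima at infinity.** Venturi et al. (2019) and, for sparse networks, Lin et al. (2020) construct spurious valleys for chosen data. Yun et al. (2019) build spurious minima from linear fits for piecewise linear activations. Divergence has been linked to saturated sigmoids (Petzka and Sminchisescu, 2021), merging neurons (Martinelli et al., 2025) and unattained infima (Kranz et al., 2025). We obtain a complete classification for almost all data.

Choosing signs in order to reach a bad minimum appears in Petzka and Sminchisescu (2021) and in Du et al. (2018). The latter is the closest precedent for Theorem 4.6. It shows, for shallow non-overlapping ReLU CNNs with Gaussian inputs and suitable teachers, that one of four sign choices leads to a spurious local minimum.

**Conservation laws.** Gradient flow on linear CNNs preserves the differences of squared filter norms (Kohn et al., 2022). It converges (Diederen et al., 2026), and it generically avoids the zero function (Achour et al., 2026). Rawal and DeWeese (2026) express the failure of such conservation laws for nonlinear activations in order to study the escape from saddles. We apply the same kind of identity at the end of training.

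## 3 Background

### 3.1 CNNs and Their Degenerations

Fix a depth $L\ge2$, filter sizes $k_i$, strides $s_i$, and widths with $d_{i-1}=s_i(d_i-1)+k_i$. Write $K_i=k_1+\dots+k_i$ and $K=K_L$. Convolution is given by $(w\star_s x)[a]=\sum_j w[j]\,x[s(a-1)+j]$. Weights $w=(w_1,\dots,w_L)\in\mathbb R^K$ define the CNN
$$f_w(x)=w_L\star_{s_L}\sigma(\cdots\star_{s_2}\sigma(w_1\star_{s_1}x)).$$
Except in Section 4.3 and Appendix B, we assume
$$\sigma(x)=a_1x+\dots+a_rx^r,\qquad r\ge2,\qquad a_1a_2a_{r-1}a_r\ne0 .$$
This includes the generic activations with $\sigma(0)=0$ of Shahverdi et al. (2026). The neuromanifold $\mathcal M=\{f_w\}$ lies in the space $\mathcal V$ of polynomial maps $\mathbb R^{d_0}\to\mathbb R^{d_L}$ of degree at most $r^{L-1}$.

**Definition 1.** A *degeneration* is a sequence $\theta\in\{a_1x,\ \sigma,\ a_rx^r\}^{L-1}$. We write $f^\theta_w$ for the CNN whose $i$-th activation is $\theta_i$, and $\mathcal M_\theta$ for its neuromanifold. We call $\theta$ *proper* if some $\theta_i\neq\sigma$, and *monomial* if all $\theta_i\ne\sigma$.

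### 3.2 Optimization

Fix any Euclidean norm on $\mathcal V$ and a target $u\in\mathcal V$, and let $\mathcal L(w)=\|f_w-u\|^2$. For enough generic inputs, the squared error has this form up to a constant, and $u$ is a surjective linear function of the labels. "Almost every" refers to Lebesgue measure.

We study the gradient flow $w'(\tau)=-\nabla\mathcal L(w(\tau))$. Since $\int|\nabla\mathcal L|^2d\tau\le\mathcal L(w(0))$, Cauchy–Schwarz gives $|w(\tau)|^2\le C(1+\tau)$. Hence the flow exists for all $\tau\geq 0$. As $1/(1+\tau)$ is not integrable,
$$\liminf_{\tau\to\infty}\,|w|\,|\nabla\mathcal L|=0.\tag{1}$$
This is the quantity that defines asymptotic critical values (Kurdyka et al., 2000).

**Definition 2.** A *valley* is a connected component of a set $\{\mathcal L<h\}$. A function $f\in\mathcal V\setminus\mathcal M$ is a *trap* if there is a valley in which every gradient trajectory satisfies $f_{w(\tau)}\to f$.

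Valleys are open, and no continuous path with non-increasing loss can leave one. A valley is *spurious* if the infimum of the loss on it exceeds the global infimum.

### 3.3 Coordinates at Infinity

For $e\in\{1,r\}$ put $\sigma^e_t(y)=\sum_ja_jt^{|j-e|}y^j$. Then $\sigma_0^e(y)=a_ey^e$. Moreover $\sigma(\lambda y)=\lambda^e\sigma^e_t(y)$, where $t=\lambda$ if $e=1$ and $t=1/\lambda$ if $e=r$. Let
$$B=S^{k_1-1}\times\dots\times S^{k_{L-1}-1}\times(\mathbb R^{k_L}\setminus0),\qquad X=B\times[0,\infty)^{L-1}.$$
For $\mathbf e\in\{1,r\}^{L-1}$ and $(v,t)\in B\times\mathbb R^{L-1}$, let $\Phi_{\mathbf e}(v,t)$ be the CNN with filters $v$ and activations $\sigma^{e_i}_{t_i}$. We write $\ell_{\mathbf e}=\|\Phi_{\mathbf e}-u\|^2$ and $\partial_i=\partial/\partial t_i$.

Suppose that $w$ has no zero filter. Set $\lambda_0=e_0=\lambda_L=1$, and $\lambda_i=|w_i|\lambda_{i-1}^{e_{i-1}}$ for $0<i<L$. Define $v(w)$ and $t(w)$ by
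$$w_i=\lambda_i\lambda_{i-1}^{-e_{i-1}}v_i,\qquad t_i=\lambda_i\ \text{ if }e_i=1,\qquad t_i=1/\lambda_i\ \text{ if }e_i=r.\tag{2}$$
The following facts come directly from the definitions.

- **(F1)** The map $w\mapsto(v,t)$ is a diffeomorphism onto $B\times(0,\infty)^{L-1}$, and $f_w=\Phi_{\mathbf e}(v,t)$. The norm $|v_L|$ is a product of positive powers of all the $|w_i|$.
- **(F2)** Choosing $e_1,e_2,\dots$ in turn, we can arrange $t(w)\in(0,1]^{L-1}$. At most one $\mathbf e$ gives $t(w)\in(0,1)^{L-1}$.
- **(F3)** For $Z\subseteq\{1,\dots,L-1\}$, let the *face* $X_Z\subset X$ be the set where $t_i=0$ exactly for $i\in Z$. Its degeneration has $\theta_i=a_{e_i}x^{e_i}$ for $i\in Z$, and $\theta_i=\sigma$ otherwise. Computing $(v,t)$ and then setting $t_i=0$ for $i\in Z$ is a continuous open surjection $w\mapsto p\in X_Z$, and $f^\theta_w=\Phi_{\mathbf e}(p)$.
- **(F4)** Let the *reflection* $R_i$ replace $(v_i,v_{i+1})$ by $(-v_i,(-1)^{e_i}v_{i+1})$. Since $\sigma^e_t(-y)=(-1)^e\sigma^e_{-t}(y)$, it has the same effect on $\Phi_{\mathbf e}$ as negating $t_i$. On $\{t_i=0\}$, it therefore preserves $\Phi_{\mathbf e}$, negates $\partial_i\ell_{\mathbf e}$, and preserves $\partial_j\ell_{\mathbf e}$ for $j\ne i$.

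## 4 Results

### 4.1 Closure of the Neuromanifold

**Theorem 4.1.** *The Euclidean closure of $\mathcal M$ is $\overline{\mathcal M}=\bigcup_\theta\mathcal M_\theta$. We have $\dim\mathcal M_\theta=K-\#\{i:\theta_i\ne\sigma\}$, and $\mathcal M_\theta\cap\mathcal M=\{0\}$ for every proper $\theta$.*

*Proof.* The inclusion $\supseteq$ follows from (F1), (F3) and continuity. Conversely, suppose that a sequence in $\mathcal M$ converges to $f\ne0$. By (F2), a subsequence has the form $\Phi_{\mathbf e}(v,t)$ with a fixed $\mathbf e$ and $t\in[0,1]^{L-1}$. The map $\Phi_{\mathbf e}$ is linear in $v_L$, and it has no zero on $X$ by Lemma A.1. By compactness, $\|\Phi_{\mathbf e}\|/|v_L|$ lies between two positive constants for such $t$. So a further subsequence converges to some $p\in X$, and $f=\Phi_{\mathbf e}(p)$ lies in some $\mathcal M_\theta$.

The fibers of $\Phi_{\mathbf e}$ on $X$ are finite by Lemma A.2, so $\dim\mathcal M_\theta=\dim X_Z=K-|Z|$. Finally, by Lemma A.1, a non-zero element of $\mathcal M_\theta$ has terms of both degrees $1$ and $r^{L-1}$ if and only if $\theta$ is not proper. ∎

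The degenerations correspond to the faces of an $(L-1)$-dimensional cube, with the monomial ones at the vertices. Integrating over this cube gives the degree.

**Theorem 4.2.** *The complex Zariski closure of $\mathcal M$ has degree*
$$\frac{(K-1)!}{\prod_{i=1}^L(k_i-1)!}\ \prod_{i=1}^{L-1}\frac{r^{K_i}-1}{K_i}.$$

Appendix A contains the proof. For example, $r=2$ and $k=(1,1,1)$ give degree $3$. This is the cubic hypersurface of quartics that are compositions of two quadratics.

### 4.2 Traps

**Theorem 4.3.** *For almost every $u\in\mathcal V$, the following hold.*

1. *The traps are exactly the non-zero functions $f^\theta_w$, where $\theta$ is proper and $w$ is a local minimum of $\|f^\theta_w-u\|^2$. There are finitely many.*
2. *For each of the $2^{L-1}$ monomial $\theta$, a best approximation of $u$ in $\mathcal M_\theta$ exists and is a trap. The corresponding valleys can be chosen pairwise disjoint.*
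3. *The loss attains its infimum, and every trap has strictly larger loss.*

*Moreover, each proper $\theta$ contributes a trap for almost every $u$ in some non-empty open set.*

The proof rests on a local statement. We include a parameter $\varepsilon$ for later use; in this subsection, $\varepsilon=1$.

**Lemma 4.4.** *Fix $\mathbf e$. Let $\ell$ be smooth on $B\times\mathbb R^{L-1}$, and let $\mathcal L\ge0$ be smooth on $\mathbb R^K$, with $\mathcal L(w)=\ell(v(w),\varepsilon t(w))$ for some $\varepsilon>0$. Let $Z\neq\emptyset$. Suppose that $p\in X_Z$ is a local minimum and an isolated critical point of $\ell|_{X_Z}$, and that $\partial_i\ell(p)>0$ for $i\in Z$. Then $p$ has arbitrarily small open neighborhoods $O\subset X$, depending only on $\ell$, such that:*

- *$p$ is the unique minimizer of $\ell$ on the compact set $\overline O$;*
- *$\Omega=\{w:(v,\varepsilon t)\in O\}$ is a non-empty union of components of a set $\{\mathcal L<h\}$;*
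- *every gradient trajectory starting in $\Omega$ satisfies $(v,\varepsilon t)\to p$ and $|w|\to\infty$.*

*Proof.* We write $t$ for $\varepsilon t(w)$. Choose a compact neighborhood $N_0$ of $p$ in $X_Z$ on which $p$ is the only critical point and the only minimizer. Let $N=N_0\times[0,\eta]^Z$, and shrink it until $\partial_i\ell>0$ on $N$ for $i\in Z$. Then $p$ is the only minimizer on $N$. Let $h>\ell(p)$ be the minimum of $\ell$ on the boundary of $N$ in $X$, and put $O=N\cap\{\ell<h\}$.

On $N$, the norm $|v_L|$ is bounded below. By (F1), a finite limit of points of $\Omega$ has no zero filter. So $\Omega$ is both open and closed in $\{\mathcal L<h\}$, and trajectories cannot leave it.

Differentiating (2) gives
$$t_i\partial_i\ell=\pm\big(\langle w_i,\nabla_{w_i}\mathcal L\rangle-e_i\langle w_{i+1},\nabla_{w_{i+1}}\mathcal L\rangle\big),\tag{3}$$
with the plus sign when $e_i=1$. Also, a change in $v_i$ changes $w_i$ by $|w_i|/|v_i|$ times as much. Hence, on $N$,
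$$|\nabla_v\ell|+\sum_i|t_i\partial_i\ell|\le C\,|w|\,|\nabla\mathcal L|,\tag{4}$$
with $C$ independent of $\varepsilon$. By (1), the trajectory accumulates at a point $p'\in N$ where the left side of (4) vanishes. There we have $t_i=0$ for $i\in Z$ and $\partial_i\ell=0$ for $i\notin Z$. So $p'$ is critical on $X_Z$, and $p'=p$.

The loss therefore decreases to $\ell(p)$. Since $p$ is the unique minimizer on $N$, we get $(v,t)\to p$. A finite accumulation point of $w$ would have all $t_i>0$, so $|w|\to\infty$. ∎

*Proof of Theorem 4.3.* By Lemma A.3, for almost every $u$, each $\ell_{\mathbf e}|_{X_Z}$ has finitely many critical points, and at each of them $\partial_i\ell_{\mathbf e}\ne0$ for all $i\in Z$. We may also assume that $u$ is orthogonal to no $\mathcal M_\theta$. Since these sets are closed under real scalings, $0$ is then not a nearest point to $u$ in any of them.

(1) By (F3), a non-zero local minimum of a proper degeneration gives a local minimum $p$ of some $\ell_{\mathbf e}|_{X_Z}$ with $Z\ne\emptyset$. Apply $R_i$ for each $i\in Z$ with $\partial_i\ell_{\mathbf e}(p)<0$. By (F4), the new point computes the same function and satisfies the hypotheses of Lemma 4.4. This function is not in $\mathcal M$ by Theorem 4.1, so it is a trap.

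Conversely, let $f$ be a trap, with valley $U\subset\{\mathcal L<h\}$. Since the loss decreases along trajectories, $\inf_U\mathcal L=\|f-u\|^2<h$. As in the proof of Theorem 4.1, some sequence in $U$ has coordinates converging to a point $p\in X_Z$ with $\Phi_{\mathbf e}(p)=f$. Here $Z\ne\emptyset$, since $f\notin\mathcal M$.

Take a neighborhood $N$ of $p$ in $X$ on which $\ell_{\mathbf e}<h$ and for which $N\cap X_\emptyset$ is connected. The corresponding weights meet $U$, so they lie in $U$. By continuity, $\ell_{\mathbf e}\ge\ell_{\mathbf e}(p)$ near $p$. By (F3), $f$ comes from a local minimum of a proper degeneration. Finiteness follows from Lemma A.3.

(2) For monomial $\theta$, the set $\mathcal M_\theta$ is the cone over a compact set that avoids $0$. So it is closed and contains a nearest point to $u$, which is a trap by (1). Choosing each $O$ inside $B\times[0,1)^{L-1}$ makes the valleys disjoint, by (F2).

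(3) Let $\Phi_{\mathbf e}(p)$, with $p\in X_Z$, be any nearest point to $u$ in $\overline{\mathcal M}$. By (F4), $\Phi_{\mathbf e}$ maps all of $B\times\mathbb R^{L-1}$ into $\overline{\mathcal M}$. So every $\partial_i\ell_{\mathbf e}(p)$ vanishes, which forces $Z=\emptyset$. Thus all nearest points lie in $\mathcal M$.

For the last claim, pick $p\in X_Z$ and $u=\Phi_{\mathbf e}(p)$. By Lemma A.2, $p$ is a strict local minimum on $X_Z$. A local minimum persists for all nearby $u$, and (1) applies to almost all of them. ∎

The argument for (3) also shows that no trap is a local minimum of the distance on $\overline{\mathcal M}$. The loss keeps decreasing beyond the wall, where the weights cannot follow. Keeping the weights finite by a small penalty does not remove the problem.

**Corollary 4.5.** *For almost every $u$ and all small $\gamma>0$, the function $\mathcal L+\gamma|w|^2$ has at least $2^{L-1}$ non-global local minima. Every trap is a limit, as $\gamma\to0$, of functions computed at such minima.*

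*Proof.* Take $p,\Omega,h$ as in Lemma 4.4 for a given trap. By coercivity, $\mathcal L+\gamma|w|^2$ has a minimizer $w_\gamma$ on $\overline\Omega$. As $\gamma\to0$, the minimal value tends to $\inf_\Omega\mathcal L=\ell_{\mathbf e}(p)<h$. Since $\mathcal L\ge h$ on $\partial\Omega$, eventually $w_\gamma\in\Omega$, and its coordinates tend to $p$. The global minimal value tends to $\min\mathcal L<\ell_{\mathbf e}(p)$. The count follows from Theorem 4.3(2). ∎

### 4.3 Probability and Speed of Collapse

We now quantify the attraction of linear functions. Let $\sigma$ be any smooth function with $\sigma(0)=0$ and $\sigma'(0)\sigma''(0)\ne0$, such as GELU, SiLU, or the polynomials above. Fix finitely many inputs such that no non-zero polynomial of degree at most two vanishes on all of them.

Put $\sigma_\varepsilon(y)=\sigma(\varepsilon y)/\varepsilon$ and $\sigma_0(y)=\sigma'(0)y$. Let $\mathcal L_\varepsilon$ be the squared error of the CNN with activation $\sigma_\varepsilon$. Up to a rescaling of time, training this network is the same as training the original one with inputs and labels multiplied by $\varepsilon$. The neuromanifold is the same for all $\varepsilon>0$. Let $w^\varepsilon(\tau)$ be the gradient flow of $\mathcal L_\varepsilon$, from an initialization that does not depend on $\varepsilon$.

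**Theorem 4.6.** *For almost all labels and almost every initialization, $w^0(\tau)$ converges to a local minimum of $\mathcal L_0$. Let $f^*$ be the linear function it computes, and $\ell^*$ its loss. Then one of the following holds for all sufficiently small $\varepsilon>0$.*

*(a) The nonlinear network converges locally uniformly to $f^*$. As $\tau\to\infty$,*
$$\mathcal L_\varepsilon(w^\varepsilon)-\ell^*\asymp\tau^{-1/3},\qquad|w_1^\varepsilon|\asymp\tau^{-1+(2/3)^{L-1}},\qquad|w_i^\varepsilon|\asymp\tau^{\frac13(2/3)^{L-i}}\quad(2\le i\le L).$$

*(b) The loss $\mathcal L_\varepsilon(w^\varepsilon)$ falls strictly below $\ell^*$ in finite time.*

*If the initialization has a density that is invariant under negating any one filter, then (a) has probability exactly $2^{1-L}$.*

Here $\asymp$ means equality up to factors bounded above and below by positive constants. The proof is in Appendix B.

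The last statement covers centered Gaussian and uniform initializations of any variance. By dominated convergence, the probability of converging to $f^*$ tends to $2^{1-L}$ as $\varepsilon\to0$. For two layers, this is half of all runs. For three layers, the filter norms in a collapsing run behave like $\tau^{-5/9}$, $\tau^{2/9}$ and $\tau^{1/3}$.

## 5 Conclusions, Limitations, and Future Work

CNNs with generic polynomial activations have no exposed subnetworks, yet they are attracted to networks with sparser activations. We have classified these attractors for almost every target and, for small data, computed how often and how fast a CNN collapses to its linear counterpart.

**Other architectures.** We treat single-channel networks without biases. With several channels, neurons can cancel, and the compactness argument behind Theorem 4.1 fails.

**Odd activations.** Our hypotheses exclude Tanh. For odd activations the loss is even in each $t_i$ near the linear face, so reflections no longer select an attracting side.

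**Discrete steps.** Theorems 4.3 and 4.6 concern gradient flow. Discrete steps can jump out of a valley, and we have not determined when they do.

## Appendix A: Geometry of the Faces

The *order* of a polynomial is the lowest degree of its terms. For a degeneration $\theta$, put $D=\prod\deg\theta_i$ and $o=\prod\operatorname{ord}\theta_i$. Let $\mathcal V_\theta\subset\mathcal V$ consist of the maps whose terms all have degree in $[o,D]$.

**Lemma A.1.** *Let $p=(v,t)\in X_Z$, with degeneration $\theta$. Then $\Phi_{\mathbf e}(p)$ has degree exactly $D$ and order exactly $o$, even for complex non-zero filters. Moreover, $\partial_i\Phi_{\mathbf e}(p)\notin\mathcal V_\theta$ for $i\in Z$.*

*Proof.* Clearly $\Phi_{\mathbf e}(p)\in\mathcal V_\theta$. We restrict to one variable, as in Appendix C of Shahverdi et al. (2026). Let $q_i=v_i[j_i]$ be the first non-zero entry of $v_i$. Define $\iota_0(a)=a$ and $\iota_i(a)=\iota_{i-1}(s_i(a-1)+j_i)$. Neuron $a$ of layer $i$ involves only inputs of index at least $\iota_i(a)$, and $\iota_i$ is strictly increasing. Set all inputs to zero except the one of index $\iota_L(1)$. The first output becomes
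$$g(x)=q_L\,\sigma^{e_{L-1}}_{t_{L-1}}\big(q_{L-1}\cdots\sigma^{e_1}_{t_1}(q_1x)\big),\tag{5}$$
which has degree $D$ and order $o$.

For $i\in Z$, write $g=H\circ\sigma^{e_i}_{t_i}\circ G$, where $G$ and $H$ are non-constant and vanish at $0$.

- If $e_i=1$, then $\partial_ig=a_2H'(a_1G)\,G^2$, which has degree $D+\deg G$.
- If $e_i=r$, then $\partial_ig=a_{r-1}H'(a_rG^r)\,G^{r-1}$, which has order $o-\operatorname{ord}G$. ∎

**Lemma A.2.** *The map $\Phi_{\mathbf e}$ has finite fibers on $X$.*

*Proof.* For $\alpha=(\alpha_1,\dots,\alpha_L)\in\prod\mathbb N^{k_i}$, let $n_i$ be the sum of the entries of $\alpha_i$. Put
$$\mathcal A=\{\alpha:\ n_L=1,\quad n_{i+1}\le n_i\le r\,n_{i+1}\ \text{ for } i<L\}.$$
Expanding the activations gives $f_w=\Lambda\big((w^\alpha)_{\alpha\in\mathcal A}\big)$ for a linear map $\Lambda$. By (2), the vector $(w^\alpha)_\alpha$ equals
$$\mu_{\mathbf e}(v,t)=\Big(v^\alpha\prod_{i<L}t_i^{|n_i-e_in_{i+1}|}\Big)_{\alpha\in\mathcal A}.$$
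So $\Phi_{\mathbf e}=\Lambda\circ\mu_{\mathbf e}$. The coordinates with $n_i=e_in_{i+1}$ for all $i$ form the non-zero tensor $\bigotimes v_i^{\otimes n_i}$, which determines $v\in B$ up to signs. The coordinates where only the $i$-th of these equalities fails, and fails by one, then determine $t_i$. Thus $\mu_{\mathbf e}$ never vanishes and has finite fibers.

Let $Y\subset\mathbb P(\mathbb C^{\mathcal A})$ be the closure of the set of points $[w^\alpha]$ for complex $w$. Its Euclidean and Zariski closures agree. The substitution (2) and fact (F2) also apply to complex filters. By compactness, every point of $Y$ is therefore $[\mu_{\mathbf e}(v,t)]$ for some $\mathbf e$, complex unit filters $v$, and $t\in[0,1]^{L-1}$.

By Lemma A.1, $\Lambda$ vanishes nowhere on $Y$. A linear projection whose center misses a projective variety is finite on it (Shafarevich, 2013, Ch. 1, §5.3). So $\Lambda$ has finite fibers on the cone over $Y$, which contains $\mu_{\mathbf e}(X)$. ∎

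**Lemma A.3.** *For almost every $u$, each $\ell_{\mathbf e}|_{X_Z}$ has finitely many critical points, and at each of them $\partial_i\ell_{\mathbf e}\neq0$ for all $i\in Z$.*

*Proof.* Write $u=u'+u''\in\mathcal V_\theta\oplus\mathcal V_\theta^\perp$. The critical points on $X_Z$ depend only on $u'$. Partition $X_Z$ into finitely many semi-algebraic manifolds on which the restriction of $\Phi_{\mathbf e}$ has constant rank. By Lemma A.2, these restrictions are immersions.

On an immersed manifold, the squared distance from almost every point is a Morse function (Milnor, 1963, §6). So for almost every $u'$, the critical set of each piece is discrete and semi-algebraic, hence finite. These sets contain all critical points on $X_Z$.

At each such point, $\partial_i\ell_{\mathbf e}=2\langle\Phi_{\mathbf e}-u'-u'',\partial_i\Phi_{\mathbf e}\rangle$ is a non-constant affine function of $u''$, by Lemma A.1. Fubini's theorem concludes the proof. ∎

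*Proof of Theorem 4.2.* We first show that $f_w$ determines a complex $w$ without zero entries. The top-degree part of $f_w$ is a monomial CNN of exponent $r$. Such a CNN determines its filters up to scalars and up to shifts that move zero entries from one end to the other (Shahverdi et al., 2025, Theorem 4.6). It therefore suffices to recover the first entries $q_i$.

Restricting as in (5) gives $g=H(\sigma(q_1x))$ with $\deg H=r^{L-2}$. The ratio of the second-highest to the highest coefficient of $g$ is $r^{L-2}a_{r-1}/(a_rq_1)$. This determines $q_1$, hence $H$, and by induction all the $q_i$.

Consequently, both $w\mapsto[w^\alpha]$, taken modulo scaling of $w_L$, and the finite projection $\Lambda|_Y$ are birational onto their images. The required degree is thus $\deg Y$. By Kushnirenko's theorem (Gelfand et al., 1994, Ch. 6, §2), it equals $(K-1)!\operatorname{vol}(\operatorname{conv}\mathcal A)$, where volume is normalized by the integer lattice of the hyperplane $n_L=1$.

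The polytope $\operatorname{conv}\mathcal A$ consists of all non-negative real solutions of the constraints defining $\mathcal A$. Indeed, such a solution is multi-affine in the ratios $z_i=n_i/n_{i+1}\in[1,r]$ and in the points $\alpha_i/n_i$ of standard simplices, and the extreme choices lie in $\mathcal A$. For fixed $n_i$, the vector $\alpha_i$ ranges over a simplex of volume $n_i^{k_i-1}/(k_i-1)!$. The formula now follows from
$$\int\prod_{i<L}n_i^{k_i}\,\frac{dn_i}{n_i}=\prod_{i<L}\int_1^rz_i^{K_i}\,\frac{dz_i}{z_i}=\prod_{i<L}\frac{r^{K_i}-1}{K_i}.\qquad∎$$

## Appendix B: Proof of Theorem 4.6

We use the chart $\mathbf e=(1,\dots,1)$. The function $\sigma_t(y)=y\int_0^1\sigma'(sty)\,ds$ is smooth in $(t,y)$. So $\Phi(v,t)$ and its squared error $\ell(v,t)$ are smooth, and (F1) and (F4) remain valid. Writing $\rho_i=|w_i|$, we have
$$\mathcal L_\varepsilon(w)=\ell(v,t),\qquad t_i=\varepsilon\rho_1\cdots\rho_i,\qquad|v_L|=\rho_1\cdots\rho_L.$$
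Put $\ell_0=\ell(\cdot,0)$.

### B.1 The Linear Network

A linear CNN is a single convolution, whose filter is encoded by the polynomial $P=\prod_ip_i(z^{S_i})$. Here $p_i(z)=\sum_jw_i[j]z^{j-1}$ and $S_i=s_1\cdots s_{i-1}$ (Kohn et al., 2022). Since the inputs span $\mathbb R^{d_0}$, we have $\mathcal L_0=\|P-u\|^2+\text{const}$ for a Euclidean norm on such filters, where $u$ is a surjective linear function of the labels.

The next lemma builds on the analysis of common factors by Kohn et al. (2024), who show that non-zero critical points are generically regular when the strides exceed one.

**Lemma B.1.** *For almost all labels, every critical point $v\in B$ of $\ell_0$ is non-degenerate, and $\partial_i\ell(v,0)\ne0$ for all $i$.*

*Proof.* Factor each $p_i(z^{S_i})$ into a constant and binomials $z^{S_i}-\beta$ with $\beta\in\mathbb C$. Since $S_i$ divides $S_{i+1}$, any two binomials are coprime or one divides the other. Let $b_1,\dots,b_n$ be the distinct binomials that are maximal under divisibility. Together with the leading coefficient of $P$, they determine $v$ up to finitely many choices. They form a set closed under conjugation, so the points $v$ with a given $n$ form a semi-algebraic set of dimension at most $n+1$.

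Let $\mathcal T_v$ be the image of the differential of $P$ at $v$. Its complexification contains:

- $P$, and $P/b$ for every binomial $b$;
- $P/b^2$, if $b$ is repeated within one layer;
- $z^{S_i}P$, if $\deg p_i<k_i-1$.

The point $v$ is critical exactly when $u\in P+\mathcal T_v^\perp$. Counting dimensions shows that, for almost every $u$, all critical points have $\dim\mathcal T_v\le n+1$. Then $\mathcal T_v\otimes\mathbb C$ is spanned by the independent elements $P,P/b_1,\dots,P/b_n$.

A linear combination of $1$ and the $1/b_j$ is bounded at infinity, and its reduced denominator is a product of distinct $b_j$. Hence every binomial is maximal, none is repeated within a layer, and every $p_i$ has full degree.

So $P$ is a multiple of $\prod b_j^{m_j}$, and its leading coefficient and the roots of the $p_i$ are local coordinates on the complexification of $B$. Write the $m_j$ roots belonging to $b_j$ as $\beta_j+\delta_{jl}$, with $\sum_l\delta_{jl}=0$. Then
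$$P=P|_{\delta=0}\cdot\Big(1-\tfrac12\sum_j b_j^{-2}\sum_l\delta_{jl}^2\Big)+O(\delta^3).$$
The Hessian of $\ell_0$ is therefore block diagonal.

One block is the Hessian along the real $(n+1)$-manifold $\{\delta=0\}$, on which $P$ is an immersion. Countably many such manifolds cover all candidate points, so this block is non-degenerate for almost every $u$.

The other blocks, one for each $m_j\ge2$, are the non-degenerate forms $\sum_l\delta_{jl}^2$ multiplied by $-\langle P-u,P/b_j^2\rangle$. If this factor vanishes, then $P-u$ is orthogonal to $\mathcal T_v$ and to the real and imaginary parts of $P/b_j^2$. These span at least $n+2$ dimensions, which the same count excludes for almost every $u$.

The critical points are thus non-degenerate and, by semi-algebraicity, finite in number. They depend only on the projection of the labels to the space of values of linear maps on the inputs. The map $\partial_i\Phi(v,0)$ is homogeneous quadratic, and it is non-zero by (5) since $\sigma''(0)\neq0$. By the assumption on the inputs, its values lie outside that space. The Fubini argument of Lemma A.3 gives $\partial_i\ell(v,0)\ne0$. ∎

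The convergence in the following lemma is due to Diederen et al. (2026), and the avoidance of zero to Achour et al. (2026). We include a proof for all strides.

**Lemma B.2.** *For almost all labels and almost every initialization, $w^0(\tau)$ converges to a point $w^*$ without zero filters, and $v^*=v(w^*)$ is a non-degenerate local minimum of $\ell_0$.*

*Proof.* The differences $\rho_i^2-\rho_j^2$ are conserved, and $\prod\rho_i\asymp\|P\|$ is bounded. So the trajectory is bounded, and bounded analytic gradient trajectories converge (Łojasiewicz, 1984). Almost surely the conserved differences are non-zero, so at most one filter of $w^*$ vanishes. Almost surely the Hessian at $w^*$ has no negative eigenvalue (Lee et al., 2019, applied to the time-one map).

Suppose that exactly one filter $w_i^*$ vanishes, and let $\hat w$ denote the others. On $\{w_i=0\}$ we have $\nabla_{w_i}\mathcal L_0=-2F(\hat w)^\top u$, where $F(\hat w)$ is the injective linear map $w_i\mapsto P$. By parametric transversality, for almost every $u$, zero is a regular value of $\hat w\mapsto F(\hat w)^\top u$. So the mixed block of the Hessian is non-zero, while its $(\hat w,\hat w)$ block vanishes. Such a Hessian is indefinite, a contradiction. Hence no filter vanishes, and Lemma B.1 applies. ∎

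### B.2 The Nonlinear Network

Let $c_i=\partial_i\ell(v^*,0)\ne0$. The reflections $R_i$ act on the weights by isometries that preserve $\mathcal L_0$ and the initial density, so they commute with the linear flow. By (F4), $R_i$ negates $c_i$ and fixes the other $c_j$. All $2^{L-1}$ sign patterns are therefore equally likely. It remains to prove (a) when all $c_i$ are positive, and (b) otherwise.

**Common estimates.** Put $E=\ell-\ell^*$. Fix a compact neighborhood $N=N_0\times[0,\eta]^{L-1}$ of $(v^*,0)$ on which each $\partial_i\ell$ has the sign of $c_i$ and
$$\ell_0-\ell^*\asymp|v-v^*|^2\asymp|\nabla\ell_0|^2.$$
Taylor expansion in $t$ gives, on $N$,
$$E\le\sum_it_i\partial_i\ell+C\big(|\nabla_v\ell|^2+|t|^2\big).\tag{6}$$

Let $\delta>0$ be small. By continuous dependence on $\varepsilon$, there is a time $T$ such that $|w^\varepsilon(T)-w^*|\le\delta$ and $E(T)\le\delta$ for all small $\varepsilon$. Along $w^\varepsilon$, define
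$$J_i(\tau)=2\int_T^\tau t_i\,|\partial_i\ell|\quad(i<L),\qquad J_L(\tau)=\varepsilon(\tau-T).$$
By (3), $(\rho_{i+1}^2-\rho_i^2)'=2t_i\partial_i\ell$. So, while the trajectory remains in $N$,
$$\rho_{i+1}^2=\rho_i^2+\operatorname{sgn}(c_i)J_i+O(1),\qquad J_i'\asymp\varepsilon\rho_1\cdots\rho_i,\qquad\rho_1\cdots\rho_L\asymp1.\tag{7}$$
The constants are independent of $\delta$, $T$ and $\varepsilon$, and the middle relation includes $i=L$. In particular, $J_{i+1}'\asymp\rho_{i+1}J_i'$. This has two consequences.

- **(I)** If $\rho_1$ and $J_1$ are bounded on $[T,\tau]$, then by induction so are $\rho_2,J_2,\dots,\rho_L,J_L$. The bounds depend only on the first two bounds and on the constants in (7).
- **(II)** If $c_i>0$, then $\rho_{i+1}^2\ge J_i-C$. Integrating gives $J_i\le C(1+J_{i+1}^{2/3})$.

**All $c_i$ positive.** For small $\delta$ and $\varepsilon$, the trajectory lies at time $T$ in a neighborhood $O\subset N$ given by Lemma 4.4. So it stays in $N$, and $(v,t)\to(v^*,0)$. The network therefore converges to $f^*$.

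Now fix $\varepsilon$. We have $\rho_1=t_1/\varepsilon\to0$ and $J_L\to\infty$, so (I) forces $J_1\to\infty$. By (7),
$$\rho_{i+1}^2=J_1+\dots+J_i+O(1)\to\infty.$$
Hence $J_{i+1}/J_i\to\infty$, and so $\rho_{i+1}^2\asymp J_i$. Integrating $J_{i+1}'\asymp J_i^{1/2}J_i'$ gives $J_{i+1}\asymp J_i^{3/2}$. Since $J_L\asymp\tau$, we get $J_i\asymp\tau^{(2/3)^{L-i}}$. This gives the rates of $\rho_2,\dots,\rho_L$, and the product relation in (7) gives the rate of $\rho_1$.

For the loss, we have $E\ge\ell(v,t)-\ell(v,0)\gtrsim t_{L-1}\asymp1/\rho_L\asymp\tau^{-1/3}$. Conversely, (6) and (4) give $E\lesssim|w|\,|\nabla\mathcal L_\varepsilon|$. Thus
$$(1/E)'=|\nabla\mathcal L_\varepsilon|^2/E^2\gtrsim|w|^{-2}\asymp\tau^{-2/3},$$
and $E\lesssim\tau^{-1/3}$. This proves (a).

**Some $c_i$ negative.** Let $J_+$ and $J_-$ be the sums of the $J_i$ over the indices $i<L$ with $c_i>0$ and $c_i<0$, respectively. We claim that, while the trajectory remains in $N$,
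$$J_L\le C(1+J_-),\qquad J_+\le C(1+J_-^{2/3}),\tag{8}$$
with $C$ independent of $\delta$, $T$ and $\varepsilon$.

Let $j$ and $j'$ be the first and last negative indices. Summing (7) over $i\le j'$ and iterating (II) gives $\rho_1^2\ge J_--C(1+J_-^{2/3})$. Also, $\rho_i^2\ge\rho_1^2-C$ for $i\le j$. So there is a constant $A$ such that $J_-\ge A$ implies $\rho_1,\dots,\rho_j\ge1$, and therefore $J_-'\ge J_j'\gtrsim\varepsilon=J_L'$.

While $J_-\le A$, we have $\rho_i^2\ge\rho_1^2-A-C$ for all $i$, so the product relation bounds $\rho_1$. Iterating (II) up to the index $j$ bounds $J_1$. By (I), $J_L$ is bounded during this period. The two regimes together prove the first inequality in (8), and (II) then gives the second.

By (8), we can fix $M$ such that $J_-=M$ implies $J_--J_+\ge2$. Suppose that (b) fails for some small $\varepsilon$, so that $0\le E\le\delta$ on $[T,\infty)$.

While the trajectory is in $N$ and $J_-\le M$, relations (7) and (8) give $|w|\le C_M$. Hence $|t|\le C_M\varepsilon$ and $|v-v^*|^2\le C_M(\delta+\varepsilon)$. For small $\delta$ and $\varepsilon$, the trajectory therefore cannot leave $N$ before $J_-$ reaches $M$. This happens at a finite time $T'$, by (8) and because $J_L\to\infty$.

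Integrate (6) over $[T,T']$. We use (4), together with the bounds $\int|\nabla\mathcal L_\varepsilon|^2=E(T)-E(T')\le\delta$ and $\int|t|^2\le C_M\varepsilon\int|t|\le C_M\varepsilon$. This gives
$$0\le\int_T^{T'}E\le\tfrac12\big(J_+(T')-J_-(T')\big)+C_M(\delta+\varepsilon)\le-1+C_M(\delta+\varepsilon).$$
Choosing first $\delta$ and then $\varepsilon$ small yields a contradiction. This proves (b). ∎
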